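# Worst Case of the Leap Gradient Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The paper finds, for every $n$, the exact maximal number of calls that the recursive Leap Gradient Algorithm with exact descents makes on a real polynomial of degree $n$. This number has order $\lambda^n n^{-3/2}$, where $\lambda=2.05405\ldots$ is an algebraic number. It is attained by an explicit integer polynomial, and the count persists for nearby polynomials and small step sizes. Replacing the steepest leap with the first available one lowers the worst case to exactly $\lfloor (n+1)^2/4\rfloor$ calls.

## 1 Introduction

A descent procedure stops at the first local minimum that it meets, so a global method built on descent needs a rule for leaving that point. Goldstein and Price [6] proposed to descend on an auxiliary quotient. The tunneling method of Levy and Montalvo [8] searches for another point at the same level and resumes the descent there.

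Nikitin's Leap Gradient Algorithm (LGA) [9] leaves a local minimum $t$ of a univariate function $g$ along the steepest secant. It solves

$$\frac{g(x)-g(t)}{x-t}\quad\to\quad\min_{x\in[t,\,b]}$$

and leaps to the solution if the slope is negative. When $g$ is a polynomial, the quotient is a polynomial of lower degree, and LGA calls itself on it. It is shown in [9] that the recursion terminates, that the leaps within one call are limited by the inflection points, and that LGA is faster than Brute-Force Search (BFS) on several families of random polynomials.

How many calls does the whole recursion make? A call of degree $d$ can have about $d/2$ children, so counting leaps one call at a time gives only a bound of factorial growth. No better upper bound and no superpolynomial lower bound appear to have been published.

This paper determines the maximum $T(n)$ exactly. Its first values are

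$$1,\ 2,\ 5,\ 9,\ 18,\ 31,\ 60,\ 104,\ 201,\ 353,\ \dots$$

It grows like $\lambda^n n^{-3/2}$, where $\lambda$ is the positive root of

$$4\lambda^6-8\lambda^4-32\lambda^2-23=0. \tag{1}$$

The extremal polynomial has integer coefficients of $O(n^2\log n)$ bits. It plays for LGA the role that the Klee–Minty cube [7] plays for the simplex method. The result concerns the worst case in exact arithmetic and does not contradict the averages measured in [9].

The upper bound rests on the Budan–Fourier theorem [2]. The use of sign changes to control a recursion tree is familiar from root isolation (see, e.g., [10]). The recurrence for $T(n)$ is solved by the kernel method [1], [3] and singularity analysis [5].

The remaining material is arranged in six sections.

Section 2 defines the calls of LGA and attaches a label to each of them.

Section 3 proves the upper bound.

Section 4 constructs a polynomial that attains it.

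Section 5 gives a formula for $T(n)$ and its asymptotics.

Section 6 treats a finite step size and compares LGA with BFS.

Section 7 shows that a change of the leap makes the number of calls quadratic.

## 2 LGA: calls and sign changes

For a real polynomial $g$ put

$$Q_tg(x)=\frac{g(x)-g(t)}{x-t}.$$

Fix the right endpoint $b$. A *call* $(g,s)$, where $d=\deg g\ge1$ and $s<b$, minimizes $g$ on $[s,b]$ as follows. This is the recursive procedure of [9, Sections 2 and 3] with exact descents.

**Recursive LGA.**

**STEP 0.** If $d=1$, return the endpoint of $[s,b]$ at which $g$ is smaller. Otherwise set $t=s$.

**STEP 1.** Move $t$ to the right as long as $g$ decreases and $t<b$. If $t=b$, return $b$.

**STEP 2.** Let $y$ be the output of the call $(Q_tg,t)$. If $g(y)\ge g(t)$, return $t$. Otherwise leap to $t=y$ and go to STEP 1.

A point $t$ at which STEP 2 is executed is a *stop*, and $(Q_tg,t)$ is the *child* at that stop. Let $N(g,s)$ be the total number of calls, including $(g,s)$ itself. Let $T(n)$ be the maximum of $N(g,a)$ over all polynomials of degree $n$ and all intervals $[a,b]$.

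Each call returns a global minimizer. Indeed, $g$ increases immediately to the right of a stop $t$, so $q=Q_tg$ satisfies $q(t)=g'(t)\ge0$. By induction on the degree, $y$ minimizes $q$ on $[t,b]$. If $q(y)\ge0$, then $t$ minimizes $g$ on $[t,b]$. If $q(y)<0$, then $y>t$ and

$$g(x)\ge g(t)+q(y)(x-t)\ge g(y)\qquad\text{for } x\in[t,y].$$

Thus the current point $t$ always minimizes $g$ on $[s,t]$. If a leap lands at $y<b$, then $q'(y)=0$, and hence

$$g'(y)=q(y)<0. \tag{2}$$

Consequently every stop other than $s$ ends a descent of positive length and is a zero of $g'$. In particular, the call terminates.

For a nonzero polynomial $P$ consider the sequence

$$P(x),\ P'(x),\ \dots,\ P^{(\deg P)}(x)$$

with its zero entries deleted. Let $V(P,x)$ be the number of sign changes in it. Let $A(P,x)$ be the number of changes from minus to plus. The Budan–Fourier theorem [2, Chapter 2] states that, for $x<y$, the difference $V(P,x)-V(P,y)$ is at least the number of zeros of $P$ in $(x,y]$, counted with multiplicity.

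**Theorem 1.**

(a) *$A(P,x)$ is nonincreasing in $x$, and $2A(P,x)\le\deg P+1$. If $x<y$, and $P$ is negative immediately to the right of $x$ and positive immediately to the right of $y$, then $A(P,y)<A(P,x)$.*

(b) *If $\deg P\ge1$ and $P(x)\ge0$, then $A(P',x)=A(P,x)$.*

(c) *If $q=Q_tg$, $0\le l<\deg g$ and $y\ge t$, then $A(q^{(l)},y)\ge A(g^{(l+1)},y)$, with equality for $y=t$.*

**Proof.** We have $A=\lceil V/2\rceil$ if the leading coefficient of $P$ is positive and $A=\lfloor V/2\rfloor$ if it is negative. This gives the first sentence of (a).

The first nonzero entry of the sequence at $x$ has the sign that $P$ takes immediately to the right of $x$. Under the hypothesis of the second sentence, a positive leading coefficient therefore gives

$$V(P,x)=2A(P,x)-1,\qquad V(P,y)=2A(P,y),$$

and a negative one gives

$$V(P,x)=2A(P,x),\qquad V(P,y)=2A(P,y)+1.$$

In both cases $V(P,y)\le V(P,x)$ implies $A(P,y)<A(P,x)$.

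Statement (b) follows from the definition.

For (c), write $q(x)=\sum\alpha_i(x-y)^i$ and $g(x)=\sum\gamma_i(x-y)^i$. The identity $g(x)=g(t)+(x-t)q(x)$ yields

$$\gamma_{i+1}=\alpha_i+(y-t)\alpha_{i+1}\qquad(i\ge0).$$

Insert $\gamma_{i+1}$ between $\alpha_i$ and $\alpha_{i+1}$ for every $i\ge l$. Each inserted number is zero or has the sign of one of its neighbours, so the number of changes from minus to plus is unaltered. Deleting the $\alpha_i$ cannot increase it. For $y=t$ we have $\gamma_{i+1}=\alpha_i$. **Q.E.D.**

The *label* of a call $(g,s)$ is $A(g',s)$. It is at most $d/2$. By (b) and (c), the child at a stop $t$ has label

$$A((Q_tg)',t)=A(g'',t)=A(g',t). \tag{3}$$

## 3 Upper bound for the recursive procedure

Define integers $S(d,v)$ for $d,v\ge0$ and $U(d,v)$ for $v\ge1$ by

$$S(d,v)=d+\sum_{u=1}^{v}U(d-1,u), \tag{4}$$

$$U(d,v)=\begin{cases}0, & d<2v,\\ U(d-1,v)+2+S(d-2,v-1), & d\ge2v.\end{cases} \tag{5}$$

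All of them are nonnegative, and $U(d,v)\ge U(d-1,v)$.

**Theorem 2.** *A call $(g,s)$ of degree $d$ and label $v$ satisfies*

$$N(g,s)\le S(d,v). \tag{6}$$

*If its output $y$ lies in $(s,b)$ and $w=A(g',y)$, then also*

$$N(g,s)\le\sum_{u=w+1}^{v}U(d,u). \tag{7}$$

**Proof.** We use induction on $d$. A call without stops has $N=1$ and returns an endpoint, so both statements hold for it. This covers $d=1$.

Let the stops be $t_1<\dots<t_r$. Put $q_i=Q_{t_i}g$ and $v_i=A(g',t_i)$. By (3), the $i$-th child has label $v_i$, and $v\ge v_1\ge\dots\ge v_r$.

For $i<r$ the child returns a point $y_i\in(t_i,t_{i+1})$. Theorem 1 gives

$$A(q_i',y_i)\ge A(g'',y_i)\ge A(g'',t_{i+1})=v_{i+1}.$$

Hence (7), applied to this child, yields

$$N(q_i,t_i)\le\sum_{u=v_{i+1}+1}^{v_i}U(d-1,u).$$

Summing over $i<r$, we obtain

$$N(g,s)\le1+\sum_{u=v_r+1}^{v}U(d-1,u)+N(q_r,t_r). \tag{8}$$

For the last child, (6) gives

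$$N(q_r,t_r)\le S(d-1,v_r)\le d-1+\sum_{u=1}^{v_r}U(d-1,u).$$

Together with (8), this proves (6).

Suppose now that $y\in(s,b)$. Then $y=t_r$, $w=v_r$ and $g'(y)=0$. The stop $y$ ends a descent, so $w<v$ by Theorem 1(a). In particular, $2(w+1)\le d$. We claim that

$$N(q_r,y)\le1+S(d-2,w). \tag{9}$$

For $d=2$ the left side is $1$. For $d>2$, note that $q_r(y)=0$ and $q_r\ge0$ on $[y,b]$. Thus $y$ is the only stop of the call $(q_r,y)$. By (3), its only child has degree $d-2$ and label $w$, and (9) follows from (6).

Substitute (9) into (8). Then use

$$U(d-1,w+1)+2+S(d-2,w)=U(d,w+1)$$

and $U(d-1,u)\le U(d,u)$ for the remaining terms. This proves (7). **Q.E.D.**

Labels are at most $d/2$, so $T(n)\le S(n,\lfloor n/2\rfloor)$.

## 4 LGA: the worst polynomial of each degree

Let $n=2k+\varepsilon\ge2$, where $\varepsilon\in\{0,1\}$. Put

$$M=(20n)^3,\qquad R_i=M^i,$$

$$f(x)=(x-1)(x+2)^{\varepsilon}\prod_{i=1}^{k}(x-R_i)^2,\qquad p_n(x)=\frac{f(x)-f(0)}{x}. \tag{10}$$

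The polynomial $p_n$ is monic of degree $n$. Its coefficients are integers bounded in absolute value by $6\prod_i(1+R_i)^2$, so they have $O(n^2\log n)$ bits. We consider

$$p_n(x)\quad\to\quad\min_{x\in[0,\,b]},\qquad b=2R_k.$$

The double zeros of $f$ create valleys that survive the divisions made to their left. We first locate these valleys and then compare their heights. Put

$$\theta=\frac1{10n},\qquad J_i=[(1-\theta)R_i,\ (1+\theta)R_i].$$

Write $V^-(P,s)=\lim_{x\uparrow s}V(P,x)$. By Taylor's formula, this number depends only on the signs (positive, negative or zero) of $P(s),P'(s),\dots$. Since $(Q_tg)^{(l)}(t)=g^{(l+1)}(t)/(l+1)$, we have

$$V^-((Q_tg)',t)=V^-(g'',t)\qquad(\deg g\ge2). \tag{11}$$

By the Budan–Fourier theorem, $P$ has at most $V^-(P,x)-V^-(P,y)$ zeros in $[x,y)$, counted with multiplicity.

Let $0\le v\le k$. Throughout this section $j=k-v+1$. A pair $(g,s)$ is *admissible of order $v$* if:

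- $g=Q_{t_m}\cdots Q_{t_1}p_n$, where $0=t_0\le t_1\le\dots\le t_m=s<2R_{j-1}$;
- its degree $d=n-m$ is at least $2v$;
- $V^-(g',s)\le2v$, unless $d=0$.

The pair $(p_n,0)$ is admissible of order $k$, because $\deg p_n'\le2k$.

**Theorem 3.** *Let $(g,s)$ be admissible of order $v$ and degree $d\ge1$.*

(a) *For $j\le i\le k$ we have $g''>0$ on $J_i$. The minimum of $g$ on $J_i$ is attained at an interior point $z_i$, and $|g(z_i)|\le R_i^2\,g''(z_i)$.*

(b) *The zeros of $g'$ in $[s,\infty)$ are simple, and $z_j,\dots,z_k$ are the only local minima of $g$ in $(s,\infty)$. Moreover, $g'(s)>0$ if $d>2v$, and $g'(s)<0$ if $d=2v$.*

(c) *The pair $(Q_{z_i}g,z_i)$ is admissible of order $k-i$. If $d>2v$, the pair $(Q_sg,s)$ is admissible of order $v$.*

**Proof.** (a) Put $\omega(x)=\prod_{l=0}^m(x-t_l)$. Then $g$ is the quotient in the division of $f$ by $\omega$. Equivalently, it is the polynomial part of the Laurent series of $f/\omega$ at infinity. Put

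$$e=d-2(k-i+1)\ge0,\qquad K=R_i^{e+2}\prod_{l=i+1}^{k}R_l^2,\qquad \phi(u)=u^e(u-1)^2.$$

Then

$$\frac{f(R_iu)}{K\,\omega(R_iu)}=\phi(u)\,\Phi(u),$$

where $\Phi$ is a product of fewer than $2n$ factors. Each factor has one of the forms $1-cu$, $1-c/u$, $(1-c/u)^{-1}$ with $|c|\le2/M$.

Let $\|\cdot\|$ denote the sum of the absolute values of the Laurent coefficients. This norm is submultiplicative, so

$$\|\Phi-1\|\le(1-2/M)^{-2n}-1\le5n/M.$$

Passing to the polynomial part does not increase the norm, and $\|\phi\|=4$. Therefore

$$G(u):=\frac{g(R_iu)}{K}=\phi(u)+\rho(u),\qquad \deg\rho\le n,\qquad\|\rho\|\le\frac{20n}{M}=\frac{\theta^2}{4}. \tag{12}$$

For $|u-1|\le\theta$ and $0\le l\le n$ we have $0.9\le u^l\le1.12$. On this interval, consequently,

$$|\rho|\le0.28\,\theta^2,\qquad|\rho''|\le0.28\,n^2\theta^2<0.01,\qquad\phi''\ge1.8-4\cdot1.12\,n\theta>1.35.$$

Thus $G''>1$ there. Also

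$$G(1\pm\theta)\ge0.62\,\theta^2>0.28\,\theta^2\ge G(1). \tag{13}$$

Hence the minimum is interior. Its absolute value is at most $0.28\,\theta^2<1<G''$, which proves (a).

(b) If $v=0$, then $g'$ has no zero in $[s,\infty)$. It is positive there because $g$ is monic.

Let $v\ge1$. By (a), $g'$ vanishes at each $z_i$ and between any two consecutive ones. This gives $2v-1$ zeros. If $d=2v$, these are all the zeros of $g'$.

If $d>2v$, apply (12) with $i=j$, so that $e\ge1$. Since $0\le s/R_j\le2/M$, we get from (13)

$$G(s/R_j)\le\frac2M+\frac{\theta^2}4<0.62\,\theta^2\le G(1-\theta).$$

Hence $g'$ is positive somewhere in $(s,(1-\theta)R_j)$. It is negative at $(1-\theta)R_j$, so it has one more zero in that interval. We have now found $2v$ distinct zeros, and the condition $V^-(g',s)\le2v$ allows no more in $[s,\infty)$.

In both cases the zeros are simple and differ from $s$. The sign of $g'$ alternates at them, and (b) follows.

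(c) If $d>2v$, then $V^-(g',s)\le2v$, and $g'$ has $2(i-j)+1$ zeros in $[s,z_i)$. If $d=2v$, then $V^-(g',s)\le2v-1$, and there are $2(i-j)$ such zeros. In both cases

$$V^-(g',z_i)\le2(k-i)+1.$$

Immediately to the left of $z_i$ we have $g'<0<g''$. Hence $V^-(g'',z_i)\le2(k-i)$. At the starting point, $V^-(g'',s)\le V^-(g',s)\le2v$ whenever $d\ge2$. By (11), both pairs in (c) satisfy the third condition of admissibility. The first two conditions are immediate. **Q.E.D.**

Write $\mu_i(g)=\min_{J_i}g$. Consider admissible pairs $(g,s)$ of order $v$ such that

$$|\mu_{i+1}(g)|\le\tfrac12|\mu_i(g)|\qquad(j\le i<k). \tag{14}$$

For $v\ge1$, such a pair has

- *type S* if $\mu_j(g),\dots,\mu_k(g)$ are positive and $g(s)\ge2\mu_j(g)$;
- *type U* if $\mu_j(g),\dots,\mu_k(g)$ are negative and $g(s)\ge0$.

Every admissible pair of order $0$ is assigned type S. In type S each valley is lower than the preceding one. In type U the first valley $z_j$ is the unique global minimizer on $[s,b]$. The next theorem shows that the two types generate each other.

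**Theorem 4.**

(a) *The pair $(p_n,0)$ has type S.*

(b) *If $(g,s)$ has type S and $j\le i<k$, then $(Q_{z_i}g,z_i)$ has type U.*

(c) *If $(g,s)$ has type S or U and $d>2v\ge2$, then $(Q_sg,s)$ has type U.*

(d) *If $(g,s)$ has type U, then $(Q_{z_j}Q_{z_j}g,z_j)$ has type S and order $v-1$.*

**Proof.** Admissibility of the new pairs follows from Theorem 3(c). It is applied twice in (d), which is possible because $d-1>2(v-1)$.

Let $g$ be any polynomial, let $0\le t\le2R_{l-1}$, and let $r\in\{1,2\}$. For $x\in J_l$ we have $R_l/2\le x-t\le2R_l$. Put $c_l=\mu_l(g)-g(t)$. On $J_l$, the function $(g(x)-g(t))/(x-t)^r$ is at least $c_l/(x-t)^r$, with equality at a minimizer of $g$. Hence

$$\min_{x\in J_l}\frac{g(x)-g(t)}{(x-t)^r}=\frac{c_l}{\xi_l^{\,r}}\qquad\text{for some }\xi_l\in[R_l/2,\,2R_l]. \tag{15}$$

Suppose that, for the intervals $J_l$ to the right of $t$, the numbers $c_l$ have a common sign and $|c_{l+1}|\le2|c_l|$. Then the minima (15) have that sign too. They satisfy (14), because $2(4/M)^r\le1/2$. We apply this observation in each case.

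(a) Take $g=f$, $t=0$ and $r=1$. Since $\mu_l(f)=0>f(0)$, all $c_l$ equal $|f(0)|$. Furthermore,

$$p_n(0)=f'(0)=|f(0)|\Big(1-\frac\varepsilon2+\sum_{i=1}^k\frac2{R_i}\Big)\ge\frac{|f(0)|}2\ge\frac{4|f(0)|}{M}\ge2\mu_1(p_n).$$

(b), (c) Let $t$ be $z_i$ or $s$, respectively, and take $r=1$. For type S, all $c_l$ lie in $[-g(t),-g(t)/2]$, and $g(t)>0$. For type U and $t=s$, the numbers $c_l=-|\mu_l(g)|-g(s)$ are negative and decrease in absolute value. In every case $Q_tg(t)=g'(t)\ge0$.

(d) Take $t=z_j$ and $r=2$. Since $g'(t)=0$, the quotient in (15) is $\tilde g=Q_tQ_tg$. For $l>j$, the numbers $c_l$ lie in $[\,|\mu_j(g)|/2,\ |\mu_j(g)|\,]$. If $j<k$, then Theorem 3(a) and (15) give

$$\tilde g(t)=\frac{g''(t)}2\ge\frac{|\mu_j(g)|}{2R_j^2}\ge\frac{8|\mu_j(g)|}{R_{j+1}^2}\ge2\mu_{j+1}(\tilde g).$$

If $j=k$, the new pair has order $0$. **Q.E.D.**

**Theorem 5.** *For every $n\ge1$,*

$$T(n)=S(n,\lfloor n/2\rfloor).$$

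*For $n\ge2$ the maximum is attained by $p_n$ on $[0,2R_k]$.*

**Proof.** The case $n=1$ is trivial. For $n\ge2$ we show, by induction on $d$, that a call of degree $d$ and order $v$ has $N=S(d,v)$ if it has type S, and $N=U(d,v)$ if it has type U.

For order $0$ the polynomial increases on $[s,b]$. Unless it is linear, the call has exactly one child, which again has order $0$. Thus $N=d=S(d,0)$.

Next, suppose that the child at a stop $t$ has type U, and let $J_i$ be the first of the intervals to the right of $t$. The child returns a point $y\in J_i$ at which its value is negative, so LGA leaps to $y$. By (2) and the convexity of $g$ on $J_i$, the next stop is $z_i$.

*Type S with $v\ge1$.* By Theorem 3(b), the first stop is $s$ if $d>2v$ and $z_j$ if $d=2v$. By Theorem 4(b), (c) and the preceding paragraph, all of $z_j,\dots,z_k$ are stops. The last child has order $0$. The other children have type U and orders $v,v-1,\dots,1$, except that order $v$ is missing when $d=2v$. In that case $U(d-1,v)=0$, so in both cases

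$$N=1+\sum_{u=1}^vU(d-1,u)+(d-1)=S(d,v).$$

*Type U.* If $d>2v$, the call first stops at $s$, where the child has type U and contributes $U(d-1,v)$ calls. If $d=2v$, there is no such stop, and $U(d-1,v)=0$. The call then stops at its unique global minimizer $z_j$ and ends there.

The child $Q_{z_j}g$ vanishes at $z_j$ and is positive on $(z_j,b]$. If $d=2$, it is linear. Otherwise $z_j$ is its only stop, and its only child has type S and order $v-1$ by Theorem 4(d). Since $S(0,0)=0$, in both cases

$$N=1+U(d-1,v)+1+S(d-2,v-1)=U(d,v).$$

By Theorem 4(a), $N(p_n,0)=S(n,k)$. Theorem 2 shows that no polynomial of degree $n$ needs more calls. **Q.E.D.**

**Example 1.** The quartic $p_4$ has two stops. The child at the second stop is an increasing cubic and accounts for $3$ calls. The child at the first stop is a cubic with two stops of its own, each followed by a quadratic and a linear call. The total is $1+3+5=9$.

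## 5 Growth of the number of calls

Put

$$\psi(\beta)=1+\beta+2\beta^2+\beta^3,$$

$$P_0(\beta)=2\beta+2\beta^2+\beta^3,\qquad P_1(\beta)=3\beta+4\beta^2+3\beta^3+\beta^4.$$

The symbol $[\beta^k]$ denotes the coefficient of $\beta^k$.

**Theorem 6.** *For $n=2k+\varepsilon\ge1$ with $\varepsilon\in\{0,1\}$,*

$$T(n)=\frac1{k+1}\,[\beta^k]\Big(P_\varepsilon'(\beta)\,\psi(\beta)^{k+1}\Big)-2. \tag{16}$$

*As $n\to\infty$,*

$$T(n)\sim C_\varepsilon\,\lambda^n n^{-3/2},$$

*where $\lambda=2.05405\ldots$ is the positive root of (1), $C_0\approx14.11$ and $C_1\approx14.64$.*

**Proof.** Set $T(0)=0$ and introduce the formal series

$$r_v(x)=\sum_{e\ge0}\big(S(2v+e,v)+2\big)x^e,\qquad F(z,x)=\sum_{v\ge0}r_v(x)z^v.$$

We have $r_0(x)=(2-x)/(1-x)^2$. By Theorem 5,

$$E:=F(z,0)=\sum_{v\ge0}(T(2v)+2)z^v,\qquad O:=\partial_xF(z,0)=\sum_{v\ge0}(T(2v+1)+2)z^v.$$

By (5), $\sum_{e\ge0}U(2v+e,v)x^e=r_{v-1}(x)/(1-x)$. By (4), $S(d,v)=S(d,v-1)+U(d-1,v)$. Hence

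$$r_v(x)=\frac{r_{v-1}(x)-r_{v-1}(0)-x\,r_{v-1}'(0)}{x^2}+\frac{x}{1-x}\,r_{v-1}(x).$$

Summation over $v$ gives

$$\Big(x^2-z-\frac{zx^3}{1-x}\Big)F(z,x)=\frac{x^2(2-x)}{(1-x)^2}-z(E+xO). \tag{17}$$

The factor in front of $F$ vanishes at two formal series $x=X_\pm=\pm z^{1/2}+\cdots$, and both may be substituted into (17). Put $\beta_\pm=1/X_\pm-1$. The vanishing of that factor and of the right side means that $\beta_\pm$ satisfy

$$\beta=z\psi(\beta)\qquad\text{and}\qquad zE\beta^3+z(E+O)\beta^2-2\beta-1=0.$$

The third root of the first equation is the power series $B=z+z^2+3z^3+\cdots$. The three roots have sum $-2$ and product $-1$, so $\beta_\pm$ are the roots of $B\beta^2+B(2+B)\beta-1$. Therefore, for some $c$,

$$zE\beta^3+z(E+O)\beta^2-2\beta-1=\big(B\beta^2+B(2+B)\beta-1\big)(1+c\beta).$$

The coefficient of $\beta$ gives $c=2+2B+B^2$. The coefficients of $\beta^3$ and $\beta^2$ then give

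$$zE=P_0(B),\qquad zO=P_1(B).$$

Lagrange inversion for $B=z\psi(B)$ yields (16).

For the asymptotics we use the singular inversion theorem [5, Theorem VI.6]. It applies because $\psi$ is a nonlinear polynomial whose coefficients are all positive. Let $\tau>0$ solve $\psi(\tau)=\tau\psi'(\tau)$. The theorem states that $1/\psi'(\tau)$ is the only singularity of $B$ on its circle of convergence, and that $B$ has there a convergent expansion

$$B=\tau-\sqrt{2\psi(\tau)/\psi''(\tau)}\ \sqrt{1-\psi'(\tau)z}+\cdots$$

in powers of the last square root. By the transfer theorem [5, Chapter VI],

$$[z^m]P_\varepsilon(B)\sim P_\varepsilon'(\tau)\sqrt{\frac{\psi(\tau)}{2\pi\psi''(\tau)}}\ \psi'(\tau)^m\,m^{-3/2}.$$

Here $2\tau^3+2\tau^2=1$, so $\tau=0.56519\ldots$. Put $\lambda^2=\psi'(\tau)$. The cubic $\psi(\beta)-\lambda^2\beta$ has the double root $\tau$, and its discriminant is the left side of (1). Taking $m=k+1$ proves the asymptotic formula, with

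$$C_\varepsilon=2\lambda^{2-\varepsilon}P_\varepsilon'(\tau)\sqrt{\frac{\psi(\tau)}{\pi\psi''(\tau)}}.$$

**Q.E.D.**

## 6 Finite step size and comparison with BFS

In [9] the descent has a step size $h>0$: STEP 1 replaces $t$ by $t+h$ while $g(t+h)\le g(t)$ and $t<b$. Section 4 of [9] also adds two shortcuts. Quadratics are solved directly. In addition, each call keeps a counter, which grows by $1$ after a leap from $s$ and by $2$ after any other leap. Once the counter has reached $d-2$, the call returns its current stop without creating a child.

**Theorem 7.** *Let $n\ge3$ and $b=2R_k$. For every polynomial of degree $n$ sufficiently close to $p_n$ and every sufficiently small $h>0$, LGA with step $h$ on $[0,b]$ makes exactly $T(n)$ calls and at least*

$$\frac{T(n-2)}{3n}\cdot\frac bh$$

*descent steps. With the two shortcuts it still makes at least $T(n-2)$ calls.*

**Proof.** Let $(g,s)$ be one of the calls generated by $(p_n,0)$ with exact descents. All these calls are admissible. Let $g_l\to g$ with $\deg g_l=\deg g$, and let $s_l\to s$ and $h_l\to0$. We show by induction on the degree that, for large $l$:

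- the call $(g_l,s_l)$ with step $h_l$ has the same tree of calls as $(g,s)$;
- its output tends to the output of $(g,s)$;
- its output equals $s_l$ if the output of $(g,s)$ is $s$.

This is clear in degree $1$. In higher degrees, $g'(s)\ne0$ and the zeros of $g'$ in $[s,\infty)$ are simple, by Theorem 3(b). Leaps land where $g'<0$, by (2). Hence, one descent after another, the perturbed stops $t_l$ converge to the exact stops $t$, and $t_l=s_l$ when $t=s$.

Since $Q_{t_l}g_l\to Q_tg$, the induction hypothesis applies to the child. By the proof of Theorem 5, the exact child returns either $y=t$ or a point $y$ with $g(y)\ne g(t)$. In the first case the perturbed child returns $t_l$. In the second case the strict inequality persists. Thus STEP 2 makes the same decision in both runs, and the induction is complete. This proves the first count.

Next we count the calls of positive order. Let $S^+(d,v)$ and $U^+(d,v)$ be their numbers in the tree of a call of type S or U, with $U^+(d,v)=0$ for $d<2v$. The proof of Theorem 5 gives

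$$U^+(d,1)=d-1,\qquad S^+(d,v)=1+\sum_{u=1}^vU^+(d-1,u)\quad(d\ge2v\ge2),$$

$$U^+(d,v)=U^+(d-1,v)+2+S^+(d-2,v-1)\quad(d\ge2v\ge4).$$

Comparison with (4) and (5) shows, by induction, that

$$S^+(d+2,v+1)\ge S(d,v),\qquad U^+(d+2,v+1)\ge U(d,v)$$

for $d\ge2v$. Therefore at least $T(n-2)$ calls have positive order.

The first child of a call of positive order $v$ has order $v$ if $d>2v$ and order $v-1$ if $d=2v$. Following first children thus leads to a call of degree $2$ and order $1$. Each such call is reached from fewer than $n$ calls, so there are at least $T(n-2)/n$ of them. Each descends from a point below $2R_{k-1}$ into $J_k$, a distance greater than $b/3$. This proves the bound on descent steps.

Finally, consider the shortcuts with exact descents. By Theorem 3(b), the counter at a stop $t$ is at most the number of zeros of $g'$ in $(s,t)$. If the child at $t$ has positive order, then $g'$ has at least two more zeros to the right of $t$, and the counter is at most $d-3$. So the counter suppresses only children of order $0$, which would have returned $t$. Solving quadratics directly removes only linear calls, and these also have order $0$.

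Hence no output changes, and all calls of positive order remain. The perturbation argument above applies to the shortened procedure as well, with monic quadratics as its base case. **Q.E.D.**

BFS with step $h$ evaluates the target function at about $b/h$ points. On these polynomials, LGA without the shortcuts therefore makes exponentially many more evaluations than BFS. The neighbourhood and the threshold for $h$ depend on $n$.

## 7 LGA with the first leap

A child in LGA goes on working after it has found a negative value, because it must certify that its secant is the steepest one. The parent needs only a point from which it can descend below its current level. Moving to such a point is the idea of tunneling [8]. Here it is applied at every level of the recursion.

Let $g(s)\ge0$. The following procedure returns $\inf\{x\in[s,b]:g(x)<0\}$, which is $\infty$ if the set is empty.

**Search for a negative value, NEG$(g,s)$.**

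**STEP 0.** If $g$ is linear, compute the answer directly. Otherwise set $t=s$.

**STEP 1.** Move $t$ to the right as long as $g$ decreases, $g(t)>0$ and $t<b$. If $t=b$, return $\infty$. If $g(t)=0$ and $g$ decreases immediately to the right of $t$, return $t$.

**STEP 2.** Let $y=\mathrm{NEG}(Q_tg,t)$. If $y=\infty$, return $\infty$. Otherwise set $t=y$ and go to STEP 1.

*LGA with the first leap* consists of STEP 0 and STEP 1 of Section 2 together with this STEP 2, except that it returns $t$ when $y=\infty$.

**Theorem 8.** *On a polynomial of degree $n\ge1$, LGA with the first leap returns a global minimizer on $[a,b]$. The total length of all its descents is at most $b-a$. It makes at most $\lfloor(n+1)^2/4\rfloor$ calls, including the main call, and this bound is attained for every $n$.*

**Proof.** We prove correctness of both procedures by induction on the degree. At a stop $t$, the polynomial $q=Q_tg$ is positive immediately to the right of $t$. If the child returns $\infty$, then $g\ge g(t)$ on $[t,b]$. If it returns a finite $y$, then $t<y<b$ and $q(y)=0$. In that case $g\ge g(t)=g(y)$ on $[t,y]$, and $g$ decreases immediately to the right of $y$.

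Thus the current point $t$ always minimizes $g$ on $[s,t]$, and every stop other than $s$ is a zero of $g'$. Both procedures terminate with the stated output.

A child starts where its parent stopped, and the parent resumes where the child finished. An output $\infty$ ends all pending calls. Hence no two descents overlap, and their total length is at most $b-a$.

Define labels as in Section 2. Formula (3) remains valid, so the labels in the tree of a call do not exceed the label of that call. We prove two more statements by induction on the degree.

(i) If NEG$(g,s)$ returns a finite $y$, then all labels in its tree are at least $A(g',y)$.

(ii) In the tree of any call, different calls of the same degree have different labels.

Both are clear for a linear call. Suppose that the child $q_i$ at the stop $t_i$ returns a finite $y_i$. Then $q_i(y_i)=0$. By (i) and Theorem 1(b), (c), all labels in the tree of this child are at least

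$$A(q_i',y_i)=A(q_i,y_i)\ge A(g',y_i). \tag{18}$$

If the parent is a call of NEG with finite output $y$, then all $y_i$ are finite and $s\le y_i\le y$. Statement (i) follows from (18) and the monotonicity of $A$.

If there is a next stop $t_{i+1}$, then $A(g',y_i)>A(g',t_{i+1})$ by Theorem 1(a). By (18) and (3), all labels in the tree of the $i$-th child exceed all labels in the trees of the later children. This proves (ii).

A call of degree $d$ has a label between $0$ and $\lfloor d/2\rfloor$. By (ii), the number of calls is at most

$$1+\sum_{d=1}^{n-1}\big(\lfloor d/2\rfloor+1\big)=\Big\lfloor\frac{(n+1)^2}4\Big\rfloor.$$

Equality is trivial for $n=1$. For $n\ge2$ take $p_n$ on $[0,2R_k]$. Its local minima have decreasing values, so the main call stops at all of them. It has one child of type U and order $u$ for each $1\le u<n/2$, and one child of order $0$. The latter generates a chain of $n-1$ calls.

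On a pair of type U, NEG returns before it reaches the first valley. Its only possible stop is $s$, and $s$ is a stop exactly when $d>2u$. By Theorem 4(c), the child of order $u$ therefore generates a chain of calls of degrees $n-1,\dots,2u$. The total is

$$n+\sum_{1\le u<n/2}(n-2u)=\Big\lfloor\frac{(n+1)^2}4\Big\rfloor.$$

**Q.E.D.**

The two worst cases compare as follows.

| degree $n$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 |
|---|---|---|---|---|---|---|---|---|---|---|
| steepest leap | 1 | 2 | 5 | 9 | 18 | 31 | 60 | 104 | 201 | 353 |
| first leap | 1 | 2 | 4 | 6 | 9 | 12 | 16 | 20 | 25 | 30 |

With the first leap, LGA makes one pass over the interval and $O(n^2)$ Horner divisions. Root isolation through successive derivatives [4] also solves $O(n^2)$ subproblems. No advantage in bit complexity over root isolation methods such as [10] is claimed.
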